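# Log-concave sampling: gradient-free algorithms can be subquadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a log-concave density $\pi\propto e^{-f}$ on $\mathbb R^d$ when only values of $f$ can be queried. For a near-isotropic target and a warm start, the best known cost that does not grow polynomially with the smoothness of $f$ is $\tilde O(d^2)$ queries. We give an algorithm that, for every $L$-smooth convex $f$ in this setting, reaches total variation error $\delta$ from a $\beta$-warm start with $d^{7/4}\,\mathrm{polylog}(dL\beta/\delta)$ queries. After one-time preprocessing, a strongly log-concave target with any polynomial condition number can therefore be sampled at $\tilde O(d^{7/4})$ function values per sample. For large polynomial condition numbers, first-order algorithms need $\tilde\Omega(d)$ queries per sample, so no first-order sampler run on finite differences can match this bound. The main tool is a convex optimization step that replaces $n$ large gradients by $n$ much smaller ones with almost the same average, without computing any of them.

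## 1 Introduction

Sampling from a density known up to normalization is the basic computation in Bayesian inference and randomized volume estimation. Samplers are commonly classified by what they ask of the potential $f$. A *zeroth-order* method uses only its values, while a *first-order* method also uses its gradients.

Dwivedi, Chen, Wainwright and Yu (2019) proved explicit high-accuracy guarantees for one method of each kind. For a target with condition number $\kappa$, they showed that the Metropolis-adjusted Langevin algorithm mixes from a warm start in $\tilde O(\kappa d+\kappa^{3/2}\sqrt d)$ steps, and the Metropolized random walk (MRW) in $\tilde O(\kappa^2d)$ steps. They asked what the true gap between the two classes is.

Both bounds have since improved. MRW mixes in $\tilde O(\kappa d)$ steps (Andrieu et al., 2024). With gradients, $\tilde O(\sqrt\kappa\,d^{1/4})$ queries suffice from a warm start (Chen et al., 2026), and $d^{o(1)}$ queries give constant accuracy when $\kappa=2$ (OpenAI, 2026). Since $d+1$ values determine a gradient to high accuracy, the gap is at most of order $d$.

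For badly conditioned targets, one first applies an affine map that makes the covariance close to the identity, and then counts the cost of each sample. This map need not make the target well conditioned. The best bound then comes from geometric random walks and is $\tilde O(d^2)$ values per sample (Kannan et al., 1997; Lovász and Vempala, 2007; Klartag, 2023; Kook and Vempala, 2025, 2026). The exponent is natural: near a steep wall, a random walk can move only about $1/d$ per coordinate, so it needs $d^2$ steps to travel a unit distance. As far as we know, no total variation guarantee with a smaller exponent was known without a polynomial dependence on the smoothness.

**Our contributions.** Our main result lowers the exponent from $2$ to $7/4$. It holds for every smooth convex potential, and the smoothness, warmness and accuracy enter only through logarithms. It also applies to smooth convex bodies given by a membership oracle.

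For comparison, we include a short proof that first-order algorithms need $\tilde\Omega(d)$ queries per sample when $\kappa$ is a large power of $d$. In that regime the gap between the two classes is at most $\tilde O(d^{3/4})$, which is polynomially smaller than both $\kappa$ and $d$.

Section 2 describes the model and the earlier ideas that we use. Section 3 states the results and the algorithm, and Section 4 contains the proofs. Section 5 discusses what remains open. The cited facts (A1)–(A7) are stated in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a ball and $\gamma$ for $\mathcal N(0,I_d)$. The target distribution is $\Pi$. The letter $c$ denotes a positive universal constant that may change between occurrences. The notation $\tilde O$ hides powers of logarithms of the problem parameters. Throughout, $d\ge2$.

## 2 Background and problem set-up

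### 2.1 Problem set-up

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, with $L\ge1$. A zeroth-order query returns $f(x)$, and a first-order query returns $f(x)$ and $\nabla f(x)$. We allow exact real arithmetic and exact sampling of standard random variables.

We call $\Pi$ *near-isotropic* if its mean $\bar x$ and covariance $\Sigma$ satisfy
$$|\bar x|\le \tfrac1{12},\qquad \tfrac12I\preceq\Sigma\preceq2I .$$
A distribution $\mu_0$ is *$\beta$-warm* if $\mu_0(A)\le\beta\,\Pi(A)$ for all Borel sets $A$.

For several samples we use the notion of near-independence that is customary in volume computation. A sequence $X_1,\dots,X_N$, with $N\ge2$, is *$\delta$-accurate* if
$$|\mathbb P(X_i\in A,\,X_j\in B)-\Pi(A)\Pi(B)|\le\delta\quad\text{for all } i<j \text{ and all Borel sets } A,B. \tag{1}$$

| Method | Function values per sample |
|---|---|
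| MRW (Dwivedi et al., 2019) | $\tilde O(\kappa^2d)$ |
| MRW (Andrieu et al., 2024) | $\tilde O(\kappa d)$ |
| Proximal bouncy particle sampler with finite differences (Chen et al., 2026) | $\tilde O(\sqrt\kappa\,d^{5/4})$ |
| Proximal sampler after rounding (Kook and Vempala, 2025) | $\tilde O(d^2)$ |
| This work, after rounding | $\tilde O(d^{7/4})$ |

**Table 1.** Zeroth-order cost of a high-accuracy sample from an $O(1)$-warm start, for condition number $\kappa$.

### 2.2 Related sampling algorithms and tools

Our sampler is a variant of the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018). Such processes remain exact when the gradient is replaced by an unbiased estimate (Pakman et al., 2017; Bierkens et al., 2019). Randomizing the velocity along the gradient is an idea of Michel et al. (2020). We analyze the process by the method of Dolbeault et al. (2015), which Andrieu et al. (2021) applied to piecewise deterministic samplers. See also Lu and Wang (2022).

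The Gaussian augmentation comes from the proximal sampler (Lee et al., 2021; Chen et al., 2022). Chen et al. (2026) combine it with bounces in a different way. Lemma 3 below is essentially due to Gopi et al. (2022). Softening a target along rays goes back to Applegate and Kannan (1991), and Gaussian directional estimates of gradients are studied by Nesterov and Spokoiny (2017).

The new step is Lemma 4. It combines two known principles. A few random projections locate a point of a set with small Gaussian width (Gordon, 1988). Feeding back the accumulated error makes an average converge, as in herding (Welling, 2009). We apply both to the set of gradients, whose points are accessed by minimizing the potential over small subspaces.

## 3 Main results

### 3.1 Query bound for a warm start

**Theorem 1.** *Let $f$ be convex and $L$-smooth, and let $\Pi\propto e^{-f}$ be near-isotropic. Given $\delta\in(0,1)$ and a draw from a $\beta$-warm distribution, Algorithm 2 returns a point whose law is within $\delta$ of $\Pi$ in total variation. It runs in polynomial time and makes at most*
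$$c\,d^{7/4}\log^{c}(2dL\beta/\delta)$$
*zeroth-order queries.*

See Section 4.2 for the proof. It uses $f$ only at points of norm at most $(2dL\beta/\delta)^c$, and only to accuracy $(2dL\beta/\delta)^{-c}$. Any fixed approximation of that quality can replace $f$.

**Corollary 1.** *Let $K$ be a convex body whose uniform distribution is isotropic, and suppose that its squared gauge $\|\cdot\|_K^2$ is $L$-smooth. From a $\beta$-warm start, $\tilde O(d^{7/4})$ membership queries suffice to sample $K$ with total variation error $\delta$.*

*Proof.* Take $f=\frac{d+2}2\|\cdot\|_K^2$. Since $\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,d+1)$, bisection evaluates the gauge with $\tilde O(1)$ queries.

Under $\Pi$ and under the uniform distribution, $x/\|x\|_K$ has the same law and is independent of $\|x\|_K$. In both cases $\mathbb E\|x\|_K^2=d/(d+2)$. Hence $\Pi$ is isotropic.

Redrawing the radius converts either distribution into the other and preserves warmness. A relative error $\epsilon$ in the gauge changes this conversion by $O(d\epsilon)$ in total variation. The claim follows from Theorem 1. ∎

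### 3.2 Cost per sample from a feasible start

We now return to the setting of Dwivedi et al. (2019): $f$ is $m$-strongly convex and $L$-smooth, $\kappa=L/m$, and the mode is known. No warm start is provided.

**Corollary 2.** *A $\delta$-accurate sequence of length $N$ can be generated with*
$$\mathrm{poly}\big(d,\log(\kappa N/\delta)\big)+N d^{7/4}\,\mathrm{polylog}(d\kappa N/\delta)$$
*zeroth-order queries.*

*Proof.* Put $\delta'=\delta/(8N)$. The rounding and sampling algorithms of Lovász and Vempala (2006) produce independent high-accuracy samples within the first term of the budget. (Liu et al., 2026, give faster rounding.) Use them to estimate the mean and covariance, and to draw an independent $X_0$ within $\delta'$ of $\Pi$. Except with probability $\delta/4$, the resulting affine map makes $\Pi$ near-isotropic. Since $\Sigma\preceq I/m$, the transformed potential is $2\kappa$-smooth.

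Obtain $X_i$ from $X_{i-1}$ by Theorem 1, with accuracy $\delta'$ and $\beta=4/\delta$. By induction, the law of $X_i$ is within $(i+1)\delta'\le\delta/4$ of $\Pi$. At this cost we may take $X_i\sim\Pi$ in (1).

If $\Pi(A)\le\delta/4$, both terms in (1) are at most $\delta/4$. Otherwise $\Pi(\cdot\mid A)$ is $\beta$-warm, so the law of $X_j$ given $X_i\in A$ is within $N\delta'$ of $\Pi$. ∎

### 3.3 Comparison with first-order methods

The Gaussian lower bounds of Chewi et al. (2024) concern the first sample and do not survive rounding. The following bound applies per sample.

**Theorem 2.** *For each $\alpha\ge1$ there is a constant $C$ with the following property. Let $d\ge C$, $2\le N\le d^\alpha$, $\kappa=d^C$ and $\delta=d^{-C}$. Suppose that an algorithm outputs a $\delta$-accurate sequence of length $N$ for every $1$-strongly convex, $\kappa$-smooth $f$ with mode $0$. Then it makes at least $Nd/(C\log^2d)$ first-order queries in the worst case.*

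See Section 4.9 for the proof. Take $N=d^\alpha$ with $\alpha$ large enough to absorb the preprocessing in Corollary 2. Then function values cost $\tilde O(d^{7/4})$ per sample. Any first-order sampler that spends $d$ values on each gradient costs $\tilde\Omega(d^2)$.

### 3.4 The algorithm

Normalize $f(0)=0$. The parameters are
$$n=\lceil d^{1/4}\rceil,\quad R=22d,\quad w=c\,d\log(ed),\quad \sigma=n/w,\quad \ell=2\lceil c\log(2dL\beta/\delta)\rceil,$$
$$r=c\,w\sqrt{\ell/n},\qquad \Lambda=c\,\ell^2w,\qquad T=c\,\ell^6,$$
with sufficiently large constants.

We first soften the steep parts of $f$. With $f^*$ denoting the convex conjugate, define
$$D=\{g: f^*(g)\le R\},\qquad F(x)=\max_{g\in D}\{\langle g,x\rangle-f^*(g)\},\qquad \tilde\Pi\propto e^{-F}.$$
Let $\nu\propto e^{-U}$ be the law of $Y=X+\sigma\xi$, where $X\sim\tilde\Pi$ and $\xi\sim\gamma$ are independent. The conditional law of $X$ given $Y=y$ is
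$$\rho_y(dx)\propto\exp\Big(-F(x)-\frac{|x-y|^2}{2\sigma^2}\Big)dx .$$

We sample $\nu$ using about $d$ unbiased estimates of $\nabla U(y)=\mathbb E_{\rho_y}\nabla F$. Each estimate may have isotropic noise of variance about $d$ per coordinate.

A gradient of $F$ can have norm about $d$, so estimating it to this accuracy takes $d$ random directional derivatives. An average of $n$ gradients has norm about $d/\sqrt n$ and needs only $d/n$ directions. However, each direction then costs $n$ derivatives, and nothing is gained. The gain comes from finding $n$ *other* points whose gradients have nearly the same average and *individually* have norm about $d/\sqrt n$.

> **Algorithm 1: gradient estimate at $y$**
>
> 1. Draw $X_1,\dots,X_n$ independently from $\rho_y$ (Lemma 3). Write $\bar g=\frac1n\sum_i\nabla F(X_i)$.
> 2. Compute points $z_1,\dots,z_n$ by Lemma 4. Write $H_k=\nabla F(z_k)/n$ for $k\ge1$, and $H_0=\bar g-\sum_{k\ge1}H_k$.
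> 3. Draw independent matrices $\Xi_0,\dots,\Xi_n\in\mathbb R^{d\times n^2}$ with independent $\mathcal N(0,n^{-2})$ entries, and $\zeta\sim\mathcal N(0,\frac{w^2}dI)$. Return
> $$G=\zeta+\sum_{k=0}^n\Xi_k\Xi_k^\top H_k .$$

The vectors $\bar g$ and $H_k$ are never formed. Step 3 needs only the products $\Xi_k^\top H_k$, which take $3n^3$ directional derivatives of $F$.

> **Algorithm 2: sampler**
>
> Given a starting point $X_0$, draw $y\sim\mathcal N(X_0,\sigma^2I)$ and $v\sim\gamma$. Repeat at most $\ell$ times:
>
> 1. For time $T$, move $y$ with velocity $v$, and update $v$ at the rings of three independent Poisson clocks.
>    - At rate $\Lambda$, draw $G$ by Algorithm 1 and set $\theta=G/|G|$. With probability $\min\{1,\langle v,G\rangle_+/\Lambda\}$, replace $v$ by $v-2\langle v,\theta\rangle\theta$.
>    - At rate $\Lambda$, draw $G$ and $\theta$ in the same way. Replace the component of $v$ along $\theta$ by a fresh standard normal.
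>    - At rate $1$, redraw $v\sim\gamma$.
> 2. Draw $X\sim\rho_y$. With probability $e^{F(X)-f(X)}$, return $X$.
>
> If no point is returned, output $0$.

## 4 Proofs

We state six lemmas and deduce Theorem 1 from them. We then prove the lemmas, and finally Theorem 2.

### 4.1 Auxiliary results

Call a vector *moderate* if its norm is at most $e^{c\ell}$. Let $h_D(x)=\max_{g\in D}\langle g,x\rangle$.

**Lemma 1.**

*(a) The function $F$ is convex and $L$-smooth, with $F\le f$, $F(0)=0$ and $\nabla F(x)\in D$. The set $D$ is convex, and $F\ge h_D-R$.*

*(b) Every $g\in D$ has $|g|\le w$, and $\mathbb E_\gamma h_D\le w$.*

*(c) We have $\int e^{-F}\le2\int e^{-f}$, and hence $\Pi\le2\tilde\Pi$. The Poincaré constant of $\nu$ is at most $c\ell$.*

*(d) For moderate $x$ and $u$, both $F(x)$ and $\langle\nabla F(x),u\rangle$ can be computed to accuracy $e^{-c\ell}$ with $\tilde O(1)$ queries.*

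**Lemma 2.** *The function $U$ is smooth and convex. For every $y$,*
$$\nabla U(y)=\mathbb E_{\rho_y}\nabla F,\qquad \Delta U(y)\le\frac{w^2}n,\qquad \mathrm{Cov}_{\rho_y}(\nabla F)\preceq8n^2\,\nabla^2U(y).$$

**Lemma 3.** *For moderate $y$, one can sample $\rho_y$ with total variation error $e^{-\ell}$ using $\tilde O(n^2)$ queries.*

The next lemma is the source of the speed-up.

**Lemma 4.** *Let $x_1,\dots,x_n$ be moderate, and let $\bar g=\frac1n\sum_i\nabla F(x_i)$. With $\tilde O(n^3)$ queries one can find $z_1,\dots,z_n$ such that, with probability at least $1-e^{-\ell}$,*
$$\max_k|\nabla F(z_k)-\bar g|\le2r\qquad\text{and}\qquad\Big|\frac1n\sum_k\nabla F(z_k)-\bar g\Big|\le\frac{6r}{\sqrt n}. \tag{2}$$

For the analysis, let $Q_y$ be the law of $G$ in an idealized version of Algorithm 1. In it, step 1 and the products in step 3 are exact. Whenever (2) fails, we set $H_0=0$ and $H_k=\bar g/n$ for $k\ge1$.

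Put $\bar\nu=\nu\otimes\gamma$, and write $\|\cdot\|$ for $L^2(\bar\nu)$ norms, using the Frobenius norm for matrix fields. Define
$$\mathcal A=-\Delta+\langle\nabla U,\nabla\rangle,\qquad S(\varphi)^2=\|\nabla\varphi\|^2+\|\mathcal A\varphi\|^2 .$$

**Lemma 5.** *The law $Q_y$ has mean $\nabla U(y)$, and each of its moments is bounded uniformly in $y$. Let $(Y,v)\sim\bar\nu$, $G\sim Q_Y$ and $\theta=G/|G|$. Then for all $\varphi\in C_c^\infty(\mathbb R^d)$,*
$$\Lambda^{-1}\,\mathbb E\langle G,\nabla\varphi(Y)\rangle^2+\Lambda\,\mathbb E\langle\theta,\nabla\varphi(Y)\rangle^2\le K\,S(\varphi)^2,\qquad K=c\,\ell^4. \tag{3}$$
*Moreover,*
$$\mathbb E\big(\langle v,G\rangle-\Lambda\big)_+\le\Lambda e^{-\ell}. \tag{4}$$

The *ideal process* is step 1 of Algorithm 2 with $G\sim Q_y$ and with reflections at the uncapped rate $\langle v,G\rangle_+Q_y(dG)$.

**Lemma 6.** *The ideal process preserves $\bar\nu$. If $h_0\in L^2(\bar\nu)$ has mean zero, and the signed measure $h_0\bar\nu$ evolves to $h_t\bar\nu$, then*
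$$\|h_t\|\le2e^{-t/(c\ell^5)}\|h_0\| .$$

### 4.2 Proof of Theorem 1

The implementation halts with output $0$ in three cases:

- $|X_0|>e^\ell$;
- the clocks ring more than $10\Lambda\ell T$ times;
- a standard normal that it draws exceeds $\ell$ in absolute value.

These events have total probability at most $c\beta d\,e^{-\ell}$. Outside them, all vectors used are moderate.

**Number of queries.** There are $\tilde O(d)$ calls to Algorithm 1. By Lemmas 1(d), 3 and 4, each costs $\tilde O(n^3)=\tilde O(d^{3/4})$ queries. Step 2 of Algorithm 2 costs less. This gives the stated bound.

**Error of the ideal algorithm.** Suppose that we run the ideal process and perform step 2 exactly. By Lemma 1(c), the initial law of $(y,v)$ is at most $2\beta\bar\nu$.

Let $p_i$ be the probability of reaching round $i$. The law of the state at the start of that round, restricted to this event, is still at most $2\beta\bar\nu$. By Lemma 6, after time $T$ it is within $\epsilon=4\beta e^{-\ell}$ of $p_i\bar\nu$ in $L^1$.

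If $y\sim\nu$, step 2 draws $X\sim\tilde\Pi$. The accepted part of this law is $a\Pi$, where $a=\int e^{-f}/\int e^{-F}\ge\frac12$. Hence the law of the point returned in round $i$ is within $\epsilon$ of $p_ia\Pi$, and $p_{i+1}\le p_i/2+\epsilon$. Summing over the rounds, the output is within $2^{-\ell}+(\ell+2)\epsilon$ of $\Pi$ in total variation.

**Implementation error.** We couple the actual and ideal algorithms. At a common point $y$, the samples $X_i$ agree and (2) holds, except with probability $(n+1)e^{-\ell}$.

Condition on everything except $\zeta$. The two versions of $G$ are Gaussian with common covariance at least $I$, and by Lemma 1(d) their means differ by at most $e^{-\ell}$. They can therefore be made equal except with probability $e^{-\ell}$. Step 2 of Algorithm 2 is coupled using Lemmas 1(d) and 3.

The ideal process also has extra reflections, at rate $\int(\langle v,G\rangle-\Lambda)_+Q_y(dG)$. Its law is always at most $2\beta\bar\nu$. By (4), an extra reflection occurs with probability at most $2\beta\ell T\Lambda e^{-\ell}$.

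The total error is at most $2^{-\ell}+\beta(d\ell)^ce^{-\ell}\le\delta$. ∎

### 4.3 Proof of Lemma 1

Let $x^\star$ minimize $f$. Convexity and integration by parts give
$$\mathbb E_\Pi f-\min f\le\mathbb E_\Pi\langle\nabla f(X),X-x^\star\rangle=d .$$
Thus $\Pi(f>\min f+10d)\le\frac1{10}$.

By (A1), a half-space whose boundary meets $\mathbb B(\bar x,\frac16)$ has mass at least $\frac1e-\frac{\sqrt2}6>\frac1{10}$. For any $z$, we have $f\ge f(z)$ on a half-space with $z$ on its boundary. Therefore $f\le\min f+10d$ on $\mathbb B(\bar x,\frac16)$, which contains $\mathbb B(0,\frac1{12})$. Since $f(0)=0$,
$$f\ge-10d\ \text{ on }\mathbb R^d,\qquad f\le10d\ \text{ on }\mathbb B(0,\tfrac1{12}). \tag{5}$$

**Part (a).** The restriction of $f^*$ to its sublevel set $D$ is closed and $(1/L)$-strongly convex. Its conjugate $F$ is therefore $L$-smooth, with gradients in $D$. The bounds $h_D-R\le F\le f$ are immediate. Finally, $f^*(\nabla f(0))=0$ gives $F(0)=0$.

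**Part (b).** By (5), $0\in D$, and $h_D\le f+R\le32d$ on $\mathbb B(0,\frac1{12})$. Hence $|g|\le384d$ on $D$. Also
$$\mathbb E_\Pi h_D(X-\bar x)\le\mathbb E_\Pi f+R+h_D(-\bar x)\le55d .$$
Applying (A3) to the gauge $h_D(\Sigma^{1/2}\,\cdot)$ gives $\mathbb E_\gamma h_D(\Sigma^{1/2}\xi)\le c\,d\log(ed)$. Since $\Sigma\succeq\frac12I$, Jensen's inequality bounds $\mathbb E_\gamma h_D(\xi)/\sqrt2$ by the same quantity.

**Part (d).** Define
$$b(x)=\langle\nabla f(x),x\rangle-f(x)=f^*(\nabla f(x)).$$
This function is continuous and nondecreasing along rays, and $0\le b(x)\le L|x|^2/2$.

For $|x|\le\frac1{24}$, convexity and (5) give $f(x)\ge-\frac12f(-2x)\ge-5d$. Hence $b(x)\le f(2x)-2f(x)\le20d<R$ on this ball.

We claim that
$$F(x)=\min\big\{s f(x/s)+(s-1)R\ :\ 1\le s\le\max(1,24|x|)\big\}. \tag{6}$$
For $g\in D$ and $s\ge1$,
$$\langle g,x\rangle-f^*(g)=s\big(\langle g,x/s\rangle-f^*(g)\big)+(s-1)f^*(g)\le sf(x/s)+(s-1)R .$$
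Equality holds for $g=\nabla f(x/s)$, where $s=1$ if $b(x)\le R$, and $s$ solves $b(x/s)=R$ otherwise. This proves (6).

The function of $s$ in (6) is convex, with derivative $R-b(x/s)$. Ternary search therefore evaluates $F$ with $\tilde O(1)$ queries. Since $F$ is $L$-smooth, two such evaluations give a directional derivative.

**Part (c).** We compare the integrals along each ray. If $b\le R$ on the ray, then $F=f$ there. Otherwise choose $z$ on the ray with $b(z)=R$. By (5),
$$F(tz)=f(tz)\le tf(z)\le f(z)+10d(1-t)\qquad(0\le t\le1),$$
$$F(tz)\ge t\langle\nabla f(z),z\rangle-R\ge f(z)+12d(t-1)\qquad(t\ge1).$$
Using $t\le e^{t-1}$, we obtain
$$\int_1^\infty t^{d-1}e^{-F(tz)}dt\le\frac{e^{-f(z)}}{11d}\le\int_0^1t^{d-1}e^{-f(tz)}dt .$$
Hence $\int e^{-F}\le2\int e^{-f}$.

Every slab of width $4$ centered at $\bar x$ has $\Pi$-mass at least $\frac12$, and so $\tilde\Pi$-mass at least $\frac14$. By (A1), $\mathrm{Cov}(\tilde\Pi)\preceq256I$. The measure $\nu$ is log-concave with covariance at most $257I$, and (A2) completes the proof. ∎

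### 4.4 Proof of Lemma 2

All expectations here are under $\rho_y$. Convolution with a Gaussian preserves log-concavity, so $U$ is convex. Differentiating $e^{-U(y)}\propto\int e^{-F(y+\sigma\xi)}\gamma(d\xi)$ gives $\nabla U=\mathbb E\nabla F$. Differentiating the Gaussian factor of $\rho_y$ then gives
$$\nabla^2U(y)=\sigma^{-2}\,\mathrm{Cov}(\nabla F(X),X). \tag{7}$$
Take traces and use $\nabla F\in D$. By (A4),
$$\Delta U(y)\le\sigma^{-2}\,\mathbb E\,h_D(X-\mathbb EX)\le w/\sigma=w^2/n .$$

For the covariance bound, we may convolve $F$ with a narrow Gaussian and pass to the limit using (7). So assume that $F$ is convex and $w$-Lipschitz, with bounded derivatives of every positive order.

Fix $u\in\mathbb R^d$, and put
$$H=\nabla^2F,\qquad a=\nabla F-\mathbb E\nabla F,\qquad q=\langle a,u\rangle,\qquad \lambda=\langle u,\nabla^2U(y)u\rangle .$$
Note that $|a|\le2w$. We must show that $\mathbb Eq^2\le8n^2\lambda$.

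Let $\mathcal B=-\Delta-\langle\nabla\log\rho_y,\nabla\rangle$ and $\psi=\int_0^\infty e^{-t\mathcal B}q\,dt$, so that $\mathcal B\psi=q$. The Langevin flow of $\rho_y$ is contractive and its drift has bounded derivatives. Thus $V=\nabla\psi$ and its derivatives are bounded, which justifies the integrations by parts below.

Differentiating $\mathcal B\psi=q$ gives
$$H(u-V)=\mathcal BV+\sigma^{-2}V .$$
Pair this identity with $u$, and then with $V$. By (7),
$$\mathbb E\langle u,H(u-V)\rangle=\sigma^{-2}\mathbb E\langle u,V\rangle=\sigma^{-2}\mathbb E\big[q\langle u,X\rangle\big]=\lambda,$$
$$\mathbb E\langle V,H(u-V)\rangle=\mathbb E|\nabla V|_{\mathrm F}^2+\sigma^{-2}\mathbb E|V|^2=:J .$$
Since $H\succeq0$, subtraction shows that $J\le\lambda$.

Now let $W=\langle a,u-V\rangle$, so that $\nabla W=H(u-V)-(\nabla V)a$. Then
$$\mathbb E[qW]=\mathbb E\langle V,\nabla W\rangle\le J+2w\,\mathbb E\big[|V|\,|\nabla V|_{\mathrm F}\big]\le(1+w\sigma)J .$$
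Also
$$\mathbb E\big[q\langle a,V\rangle\big]\le\tfrac12\mathbb Eq^2+2w^2\sigma^2J .$$
Since $q=W+\langle a,V\rangle$ and $w\sigma=n$, adding these bounds gives
$$\mathbb Eq^2\le2(1+n+2n^2)\lambda\le8n^2\lambda. \qquad ∎$$

### 4.5 Proof of Lemma 3

Run the proximal sampler for $\rho_y$ with step size $\eta=1/(cw^2\ell)$, starting from $\mathcal N(y,\sigma^2I)$. Since $F$ is $w$-Lipschitz, Gaussian concentration bounds the initial KL divergence by $w^2\sigma^2/2=n^2/2$. By (A6) and Pinsker's inequality, $cn^2\ell^2$ iterations give total variation error $e^{-2\ell}$.

Each iteration requires a sample from a law proportional to $e^{-F}\gamma'$, where $\gamma'$ is a known Gaussian with covariance at most $\eta I$. Draw $Z_0\sim\gamma'$. Then propose $Z\sim\gamma'$ repeatedly, accepting with probability $\min\{1,e^{F(Z_0)-F(Z)-2}\}$.

Let $\bar F=\mathbb E_{\gamma'}F$. Under $\gamma'$, the variable $F-\bar F$ is sub-Gaussian with variance proxy $1/(c\ell)$. So $|F(Z_0)-\bar F|\le1$, except with probability $e^{-4\ell}$.

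On this event, each proposal is accepted with probability at least $e^{-4}/2$. The minimum with $1$ is active only on $\{F<\bar F-1\}$. By the Cauchy–Schwarz inequality, this set carries at most a fraction $e^{-4\ell}$ of the mass of $e^{-F}\gamma'$.

Thus $c\ell$ proposals implement one iteration with error $e^{-3\ell}$, including the evaluation errors from Lemma 1(d). Summing over the iterations proves the lemma. ∎

### 4.6 Proof of Lemma 4

**Matching a few projections at one point.** Let $M$ be a $d\times(n+1)$ matrix with moderate columns. We claim that $\tilde O(n^2)$ queries find, except with probability $e^{-3\ell}$, a point $z$ with
$$|M^\top(\nabla F(z)-\bar g)|\le r . \tag{8}$$

Use $n(n+1)$ directional derivatives to compute $q$ with $|q-M^\top\bar g|\le1$. Define
$$\Psi(u)=F(Mu)-\langle q,u\rangle+\tfrac12|u|^2,\qquad u\in\mathbb R^{n+1}.$$
Since $\bar g\in D$, Lemma 1(a) gives $\Psi(u)\ge-R-|u|+\frac12|u|^2$, while $\Psi(0)=0$. The minimizer therefore has norm at most $2+\sqrt{2R}$.

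The function $\Psi$ is $1$-strongly convex and $e^{c\ell}$-smooth. Apply (A7) $c\ell$ times and keep the best point. With $\tilde O(n^2)$ queries, this finds $u$ with $|\nabla\Psi(u)|\le1$, and hence $|u|\le3+\sqrt{2R}$.

Because $\nabla\Psi(u)=M^\top\nabla F(Mu)-q+u$, the point $z=Mu$ satisfies
$$|M^\top(\nabla F(z)-\bar g)|\le5+\sqrt{2R}\le r .$$

**Two random sketches.** Draw $A\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,n^{-1})$ entries, and $B\in\mathbb R^{d\times n^2}$ with independent $\mathcal N(0,n^{-2})$ entries. By (A5) and Lemma 1(b), except with probability $e^{-3\ell}$,
$$\big||A^\top g|-|g|\big|\le r\quad\text{and}\quad\big||B^\top g|-|g|\big|\le\frac r{\sqrt n}\qquad\text{for all }g\in D-D. \tag{9}$$
This event is uniform in $g$, so the points below may depend on $A$ and $B$.

**Choosing the points.** Write
$$e_k=\nabla F(z_k)-\bar g\in D-D,\qquad s_k=B^\top(e_1+\dots+e_k),\qquad s_0=0 .$$
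We maintain $\hat s_k$ with $|\hat s_k-s_k|\le1$. This takes $n^3$ directional derivatives for $B^\top\bar g$, and $n^2$ more for each $k$.

Choose $z_k$ by (8), with $M=[\,A,\ B\hat s_{k-1}\,]$. The total cost of all $n$ points is $\tilde O(n^3)$.

The first $n$ columns of $M$ give $|A^\top e_k|\le r$. By (9), $|e_k|\le2r$, which is the first claim in (2). Also $|B^\top e_k|\le3r$.

The last column gives $\langle\hat s_{k-1},B^\top e_k\rangle\le r$, and hence $\langle s_{k-1},B^\top e_k\rangle\le4r$. Therefore
$$|s_k|^2\le|s_{k-1}|^2+8r+9r^2\le|s_{k-1}|^2+17r^2,$$
so that $|s_n|\le5r\sqrt n$.

The average $\bar e=\frac1n\sum_ke_k$ lies in the convex set $D-D$. Applying (9) once more,
$$|\bar e|\le\frac{|s_n|}n+\frac r{\sqrt n}\le\frac{6r}{\sqrt n}. \qquad ∎$$

### 4.7 Proof of Lemma 5

For a fixed vector $H_k$, the vector $\Xi_k\Xi_k^\top H_k$ has mean $H_k$ and covariance $n^{-2}(|H_k|^2I+H_kH_k^\top)$. In the idealized algorithm we always have
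$$\sum_{k=0}^nH_k=\bar g,\qquad \sum_{k=0}^n|H_k|^2\le\frac{36r^2+(|\bar g|+2r)^2}n .$$
Use $n^4\ge d$ and $nr^2\le cw^2\ell$. Conditionally on $Y$ and steps 1–2, the vector $G$ has mean $\bar g$ and covariance at most $s^2I$, where
$$s^2=\frac cd\big(n|\bar g|^2+w^2\ell\big). \tag{10}$$
Given $Y=y$, Lemma 2 yields
$$\mathbb E\bar g=\nabla U(y),\qquad \mathrm{Cov}(\bar g)\preceq8n\nabla^2U(y),\qquad \mathbb E|\bar g|^2\le|\nabla U(y)|^2+\frac{w^2}n. \tag{11}$$
This proves unbiasedness. The uniform moment bounds follow from $|\bar g|\le w$.

**Proof of (3).** Bochner's identity reads
$$\|\mathcal A\varphi\|^2=\|\nabla^2\varphi\|^2+\mathbb E_\nu\langle\nabla\varphi,\nabla^2U\,\nabla\varphi\rangle, \tag{12}$$
and both terms on the right are nonnegative. Since $\langle\nabla U,\nabla\varphi\rangle=\mathcal A\varphi+\Delta\varphi$, it follows that
$$\|\langle\nabla U,\nabla\varphi\rangle\|^2\le4d\,\|\mathcal A\varphi\|^2 .$$

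For $\chi\in C_c^\infty$, integration by parts gives
$$\mathbb E_\nu\big[\chi^2|\nabla U|^2\big]=\mathbb E_\nu\big[\chi^2\Delta U+2\chi\langle\nabla\chi,\nabla U\rangle\big].$$
Bound the last term by $\frac12\chi^2|\nabla U|^2+2|\nabla\chi|^2$, and sum over $\chi=\partial_i\varphi$. By Lemma 2 and (12),
$$\mathbb E_\nu\big[|\nabla U|^2|\nabla\varphi|^2\big]\le\frac{2w^2}n\|\nabla\varphi\|^2+4\|\mathcal A\varphi\|^2 .$$
Combining these bounds with (10)–(12), and using $w\ge d\ge n$,
$$\mathbb E\langle G,\nabla\varphi\rangle^2\le(4d+8n)\|\mathcal A\varphi\|^2+\mathbb E\big[s^2|\nabla\varphi|^2\big]\le\frac{c\,w^2\ell}d\,S(\varphi)^2 .$$

Given everything except $\zeta$, Anderson's and Chebyshev's inequalities show that $|G|\le w/2$ has probability at most $\mathbb P(|\zeta|\le w/2)\le4/d$. Hence
$$\mathbb E\langle\theta,\nabla\varphi\rangle^2\le\frac4{w^2}\mathbb E\langle G,\nabla\varphi\rangle^2+\frac4d\|\nabla\varphi\|^2\le\frac{c\,\ell}dS(\varphi)^2 .$$
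Since $\Lambda=c\ell^2w$ and $w\le cd\ell$, this proves (3).

**Proof of (4).** Since $\nabla^2U\preceq(\Delta U)I$, for each integer $p\ge1$ we have
$$\mathbb E_\nu|\nabla U|^{2p}=\mathbb E_\nu\,\mathrm{div}\big(|\nabla U|^{2p-2}\nabla U\big)\le(2p-1)\frac{w^2}n\,\mathbb E_\nu|\nabla U|^{2p-2}.$$
Thus $|\nabla U(Y)|$ has $L^\ell$ norm at most $w\sqrt{\ell/n}$. By the bounded differences inequality, $|\bar g-\nabla U(Y)|$ satisfies the same bound up to a constant.

Conditionally on $Y$ and steps 1–2, the variable $\langle v,G\rangle$ is a polynomial of degree three in independent Gaussians. Its second moment is at most $|\bar g|^2+ds^2$. Gaussian hypercontractivity and (10) give
$$\|\langle v,G\rangle\|_{L^\ell}\le c\,\ell^{3/2}\,\big\|\sqrt n\,|\bar g|+w\sqrt\ell\big\|_{L^\ell}\le c\,\ell^2w\le\Lambda/e .$$
Finally, $(t-\Lambda)_+\le|t|^\ell/\Lambda^{\ell-1}$ for all real $t$, which yields (4). ∎

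### 4.8 Proof of Lemma 6

**Invariance and the generator.** First omit the two kinds of refreshment. The speed $|v|$ is then conserved, and the jump rate is bounded on each set of bounded speed. On such a set, the forward equation is a bounded perturbation of free transport in $L^1$.

A reflection preserves $\gamma$ and changes the sign of $\langle v,G\rangle$. The forward operator therefore multiplies the density of $\bar\nu$ by
$$\langle v,\nabla U(y)\rangle+\int\big(\langle-v,G\rangle_+-\langle v,G\rangle_+\big)Q_y(dG)=0 .$$
So this process preserves $\bar\nu$. It defines a strongly continuous contraction semigroup on $L^2(\bar\nu)$, whose generator we call $\mathcal L_0$.

Let $\mathsf P$ average over $v$, and let $\mathsf P_\theta$ average over the component of $v$ along $\theta$. Both are orthogonal projections in $L^2(\gamma)$. The ideal process has generator
$$\mathcal L=\mathcal L_0-(I-\mathsf P)-\Lambda\int(I-\mathsf P_\theta)\,Q_y(dG).$$
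The added terms are bounded and self-adjoint, and the corresponding refreshments preserve $\bar\nu$.

By density we may assume that $h_0\in\mathrm{Dom}(\mathcal L^*)$. Write $h=h_t=e^{t\mathcal L^*}h_0$, and let $(\cdot,\cdot)$ be the inner product of $L^2(\bar\nu)$. Since $\mathcal L_0^*$ is dissipative,
$$\frac d{dt}\|h\|^2\le-2\mathcal E,\qquad \mathcal E:=\|h-\mathsf Ph\|^2+\Lambda\,\mathbb E(h-\mathsf P_\theta h)^2 . \tag{13}$$

**The correction term.** Set
$$\varphi=(I+\mathcal A)^{-1}\mathsf Ph,\qquad j=\mathsf P(vh),\qquad \mathcal I=(h,\langle v,\nabla\varphi\rangle)=(j,\nabla\varphi).$$
Bessel's inequality gives $\|j\|\le\|h-\mathsf Ph\|$. The spectral theorem gives $\|\nabla\varphi\|\le\frac12\|\mathsf Ph\|$, so $|\mathcal I|\le\frac14\|h\|^2$. Together with Lemma 1(c), it also gives
$$S^2:=S(\varphi)^2=(\mathsf Ph,\mathcal A\varphi)\ge\|\mathsf Ph\|^2/(c\ell). \tag{14}$$

Define $\psi\in H^1(\nu)$ by $(\psi,\chi)+(\nabla\psi,\nabla\chi)=(j,\nabla\chi)$ for all $\chi\in H^1(\nu)$. Then $\|\nabla\psi\|\le\|j\|$.

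Let $\omega(t)=2t_+^2-1$, which has mean $0$ and variance $5$ under the standard normal law. Direct computation, using $\int G\,Q_y(dG)=\nabla U(y)$, gives $\mathcal L\psi=\langle v,\nabla\psi\rangle$ and
$$\begin{aligned}\mathcal L\langle v,\nabla\varphi\rangle={}&-\mathcal A\varphi+\big[\langle v,\nabla^2\varphi\,v\rangle-\Delta\varphi-\langle v,\nabla\varphi\rangle\big]\\&-\int\big[\omega(\langle v,\theta\rangle)\langle G,\nabla\varphi\rangle+\Lambda\langle v,\theta\rangle\langle\theta,\nabla\varphi\rangle\big]Q_y(dG).\end{aligned} \tag{15}$$
For functions in $C_c^\infty$, these identities follow from Dynkin's formula. They extend to our $\varphi$ and $\psi$ by (3) and (12), because $\mathcal L$ is closed and $C_c^\infty$ is a core for $\mathcal A$.

Differentiating the bounded quadratic form $\mathcal I$ gives
$$\frac{d\mathcal I}{dt}=(h,\mathcal L\langle v,\nabla\varphi\rangle)+(h,\mathcal L\psi).$$
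The second term equals $(j,\nabla\psi)\le\mathcal E$. For the first, we pair each part of (15) with $h$.

- The term $-\mathcal A\varphi$ contributes $-S^2$.
- The first bracket is annihilated by $\mathsf P$ and has norm at most $\sqrt2\,S$. It contributes at most $S\sqrt{2\mathcal E}$.
- For each $G$, the second bracket is annihilated by $\mathsf P_\theta$, so $h$ may be replaced by $h-\mathsf P_\theta h$. By the Cauchy–Schwarz inequality and (3), it contributes at most $S\sqrt{10K\mathcal E}$.

Since $K\ge1$, we obtain
$$\frac{d\mathcal I}{dt}\le-S^2+5S\sqrt{K\mathcal E}+\mathcal E\le-\tfrac12S^2+14K\mathcal E .$$

**Conclusion.** The functional $\mathcal H=\|h\|^2+\mathcal I/(14K)$ differs from $\|h\|^2$ by at most $\|h\|^2/56$. By (13) and (14),
$$\frac{d\mathcal H}{dt}\le-\mathcal E-\frac{S^2}{28K}\le-\frac{\|h\|^2}{c\,\ell^5}.$$
Grönwall's inequality completes the proof. ∎

### 4.9 Proof of Theorem 2

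In this proof, constants may depend on $\alpha$, and $o(1)$ refers to $d\to\infty$. We confine a Gaussian by many random slabs. Each sample must avoid about $d/\log^2d$ potential constraints, while each query examines only a bounded number.

**The hard targets.** Put $M=(Nd)^4$ and $k=d/\log^2d$. Define $\tau$ by $M\,\mathbb P(|Z|>\tau)=k$, where $Z$ is standard normal. Then $\tau^2\asymp\log d$ and $e^{-\tau^2/2}\le d/M$ for large $d$.

Draw a Poisson set of vectors $a\in\mathbb R^d$, called *walls*, with intensity $\lambda=M\cdot\mathcal N(0,I/d)$. Let
$$f(x)=\frac{|x|^2}2+d^2\Phi(x),\qquad \Phi(x)=\max_{\sum|p_a|\le1}\ \sum_a\Big(p_a\langle a,x\rangle-\tau|p_a|-\frac{p_a^2}{2M}\Big).$$
The function $\Phi$ is convex, even, nonnegative and $(M\sum_a|a|^2)$-smooth. With $t(x)=\max_a|\langle a,x\rangle|$, it vanishes on $\{t\le\tau\}$ and satisfies $\Phi\ge t-\tau-1/M$.

The maximizing weights have the form $|p_a|=M(|\langle a,x\rangle|-\tau')_+$ for some $\tau'\ge\tau$, and are at most $1$. Hence the answer to a query at $x$ is determined by the walls with
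$$|\langle a,x\rangle|\ge\max\{\tau,\ t(x)-1/M\}. \tag{16}$$

**Accurate samples certify a large empty region.** With probability $1-o(1)$, there are at most $2M$ walls, and all satisfy $\big||a|-1\big|\le d^{-1/4}$. Fix such a configuration. Then $f$ belongs to the stated class once $d^C\ge1+8d^2M^2$, and this choice also gives $\delta\le M^{-2}$.

Each slab $\{|\langle a,x\rangle|\le\tau\}$ has Gaussian measure at least $1-2k/M$. By Šidák's (1967) inequality, the measure of their intersection is at least the product of their measures. Thus $\gamma(t\le\tau)\ge e^{-5k}$, and so $\Pi\le e^{5k-d^2\Phi}\gamma$.

Together with the chi-squared lower tail bound, this shows that, outside an event of $\Pi$-probability $e^{-k}$,
$$t(x)\le\tau+1/\tau\qquad\text{and}\qquad|x|^2\ge d\,(1-5/\log d).$$
For such $x$, the set $\mathcal C(x)=\{a:|\langle a,x\rangle|>\tau+1/\tau\}$ contains no wall. Its intensity satisfies
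$$\lambda(\mathcal C(x))\ge M\,\mathbb P\big(|Z|>\tau+O(1/\tau)\big)\ge k/c .$$

By (A4), $\Pi(|\langle a,X\rangle|>\tau)\le2e^{-\tau^2/(2|a|^2)}$ for every vector $a$. For $i<j$, property (1) therefore gives
$$\mathbb E\,\lambda\big(\mathcal C(X_i)\cap\mathcal C(X_j)\big)\le M\delta+4Me^{-4\tau^2/5}+\lambda\big(|a|^2>\tfrac54\big)=o(N^{-2}).$$
Hence, with probability $1-o(1)$, the union $\mathcal C=\bigcup_i\mathcal C(X_i)$ contains no wall and has $\lambda(\mathcal C)\ge Nk/c-1$.

**Queries reveal little.** We answer the queries while exposing the Poisson process only on a growing set $E$.

For a query $x$, decrease $s$ from infinity until $\{a:|\langle a,x\rangle|\ge s\}\setminus E$ contains a wall, or until $s=\tau$. Then add $\{a:|\langle a,x\rangle|\ge s-1/M\}$ to $E$. This exposes all walls in (16).

The search for a new wall adds expected $\lambda$-mass at most $1$. The final band adds mass at most $1$, because the absolute value of any centered Gaussian has density at most $1$ on $[1,\infty)$. After $Q$ queries, therefore, $\mathbb E\lambda(E)\le2Q$.

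Given what has been exposed and the algorithm's randomness, the walls outside $E$ remain Poisson with intensity $\lambda$. So the probability that $\mathcal C$ contains no wall while $\lambda(\mathcal C\setminus E)\ge1$ is at most $1/e$.

It follows that $\lambda(E)\ge Nk/c-2$ with probability at least $\frac12$. Hence $4Q\ge Nk/c-2$, which proves the theorem. ∎

## 5 Discussion

We showed that smooth log-concave targets in near-isotropic position can be sampled to high accuracy with $\tilde O(d^{7/4})$ function values from a warm start, with only logarithmic dependence on the smoothness. For large polynomial condition numbers, a gradient is therefore worth at most $\tilde O(d^{3/4})$ function values in worst-case cost per sample.

We have not determined the optimal exponent, which by Theorems 1 and 2 lies between $1$ and $7/4$. Our value comes from balancing the $n^3$ queries of Lemmas 3 and 4 against the $d/n$ directional derivatives needed for each estimate. The algorithm is a complexity result, and we make no claim about its practical speed.

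Smoothness is essential to Lemma 4. If $f$ has a ridge, the minimizer of $\Psi$ may lie on it, and finite differences then do not identify the subgradient that we need. Any polynomially small rounding of the ridge removes this obstacle, but our theorem does not cover polytopes given by a membership oracle. It is also open whether the method can reduce the cost of rounding or of generating a warm start.

## Appendix A: Some standard facts

**(A1)** A log-concave law on $\mathbb R$ gives mass at least $1/e$ to each side of its mean. Its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Section 5).

**(A2)** A log-concave law on $\mathbb R^d$ with covariance at most $sI$ has Poincaré constant at most $cs\log(ed)$ (Klartag, 2023).

**(A3)** Let $X$ be isotropic and log-concave in $\mathbb R^d$. Let $h$ be a gauge, that is, a finite, nonnegative, convex and positively homogeneous function. Then $\mathbb E_\gamma h\le c\log(ed)\,\mathbb Eh(X)$ (Bizeul and Klartag, 2025, Theorem 1.5).

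**(A4)** If $X$ has a log-concave density with respect to $\mathcal N(y,\sigma^2I)$, then $\mathbb Eh(X-\mathbb EX)\le\mathbb E_\gamma h(\sigma\xi)$ for every convex $h$ (Hargé, 2004).

**(A5)** Let $\Gamma$ be a $k\times d$ standard Gaussian matrix, and let $\mathcal T\subset\mathbb R^d$ be bounded and symmetric. With probability at least $1-2e^{-t^2}$,
$$\sup_{g\in\mathcal T}\big||\Gamma g|-\sqrt k\,|g|\big|\le c\Big(\mathbb E_\gamma\sup_{g\in\mathcal T}\langle g,\xi\rangle+t\sup_{g\in\mathcal T}|g|\Big)$$
(Liaw et al., 2017).

**(A6)** The proximal sampler for a law $\rho$ with step size $\eta$ draws $y'\sim\mathcal N(x,\eta I)$, and then draws the next point from the law proportional to $e^{-|x-y'|^2/(2\eta)}\rho(dx)$. If $\rho$ is $m$-strongly log-concave, each iteration divides the KL divergence to $\rho$ by at least $(1+m\eta)^2$ (Chen et al., 2022).

**(A7)** A convex function on a ball in $\mathbb R^k$ can be minimized to within $\epsilon$ times its range, with constant probability and in polynomial time, from $k^2\,\mathrm{polylog}(k/\epsilon)$ evaluations. Evaluation errors of $(\epsilon/k)^c$ times the range are allowed (Lee et al., 2018, Theorems 1, 14 and 15).
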